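# INTEGER ROUTING ON MINOR-CLOSED NETWORK CLASSES WITH A FEW ADDED LINKS: A DICHOTOMY WITH FIVE OBSTRUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** Ring loading with integer demand splitting is solvable in polynomial time, while the same routing problem is NP-complete on general undirected networks. We determine the minor-closed classes of networks on which it stays tractable when a fixed number of arbitrary links is added. The answer is given by five explicit families of graphs. If a class omits a member of each family, then for every fixed number of added links the problem reduces to exact matching. It can then be decided in randomized polynomial time, with any number of commodities and with capacities and requirements written in binary. For every other minor-closed class, 40 added links make the problem strongly NP-complete, and for three of the families no added link is needed. On some of the tractable classes the problem is polynomially equivalent to exact matching.

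**Keywords:** Network flow, integer multicommodity flow, ring loading problem, graph minors, exact matching

## 1. Introduction

A transmission network is seldom a single ring. Rings share offices, small offices are connected to two larger ones, and express links are laid over an existing structure. The planner's question is the same as on a ring: can the traffic requirements be routed within the link capacities, if each may be split only into integer amounts? We call this the *integer routing problem* (IRP). It is the undirected integer multicommodity flow problem in which all demands must be met. Minimizing the largest link load is polynomially equivalent to it on the same network.

For a ring, polynomial algorithms were given by Vachani et al. [20], Myung [14] and Wang [21]. Park, Lee and Park [18] showed that the optimal load is determined by a linear program of polynomial size, whose extra inequalities pair the links of opposite parity. Parity also underlies the theorems of Okamura and Seymour [16] and Frank [7]; the latter covers edge-disjoint paths in outerplanar graphs. On the other hand, IRP is NP-complete on series-parallel graphs [15] and on $K_{3,n}$ [6].

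Structural algorithms for other networks have mostly restricted the data. Ganian and Ordyniak [8] treat unit capacities. Their cases include a bounded set of nodes whose removal leaves independent nodes of degree two. Bodlaender et al. [2] treat a fixed number of commodities.

It is natural to ask on which networks the tractability of the ring persists when the data are unrestricted. We answer this for minor-closed classes, under the requirement that tractability survive the addition of a fixed number of links. For a class $\mathcal G$, let $\mathcal G^{+k}$ consist of the graphs obtained from its members by adding at most $k$ links. The obstructions are the following.

- $K_{3,t}$: the complete bipartite graph.
- $S_t$: two nodes joined by $t$ internally disjoint paths, each with three inner nodes.
- $Y_t$: two nodes $u,v$ and $t$ disjoint triples $a,b,b'$, each with links $ub,\ ub',\ ba,\ b'a,\ av$.
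- $F_t$: the fan, a path on $t$ nodes and an apex adjacent to all of them.
- $D_t$: a row of $t$ four-cycles, each glued to its neighbours at opposite corners.

Our main result, theorem 2, is a dichotomy for every minor-closed $\mathcal G$. If for some $t$ none of these five graphs is in $\mathcal G$, then IRP on $\mathcal G^{+k}$ can be decided in randomized polynomial time for every fixed $k$. Otherwise IRP is strongly NP-complete on $\mathcal G^{+40}$.

Randomization enters only through *exact matching* [17], which asks whether a graph with red and blue edges has a perfect matching with a prescribed number of red edges. This problem is in RP [13], and no deterministic polynomial algorithm is known for general graphs (see [10]). Theorem 3 shows that it cannot be avoided here.

In section 2 we treat networks with a bounded number of hubs joined by any number of paths and small pieces. As in [7, 18], the unused capacity along a path has two possible parity patterns. The key observation is that the choice between them is a matching constraint when the path has at most two odd nodes. With three odd nodes the problem becomes NP-complete. Our passage to exact matching follows the approach of Lassota and Ligthart [12] and the proximity argument of Cook et al. [4]. Section 3 proves the classification, and section 4 summarizes the algorithm.

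## 2. Analysis of Networks with Few Hubs

An instance consists of an undirected graph $G=(V,E)$, nonnegative integer link capacities, and commodities with integer requirements. All numbers are written in binary. A commodity of requirement $r$ consists of $r$ *units*, each with two *ends*. The instance is *routable* if each unit can be given a path so that no link carries more paths than its capacity. We use the following notation.

- $w(ab)$: the capacity minus the requirement between nodes $a$ and $b$. A missing link has capacity zero.
- *surplus* of $S\subseteq V$: the sum of $w(ab)$ over $a\in S$, $b\notin S$.
- *even (odd) node*: a node whose surplus is even (odd).

The surplus of $S$ has the parity of the number of odd nodes in $S$. In a routable instance it is nonnegative.

**Remark 1** Adding one unit of capacity and one unit of requirement between the same two nodes does not affect routability. Indeed, if the new unit is routed on some other path $Q$, then the unit that occupies the new capacity, if any, can use $Q$ instead. Hence routability depends only on $w$, and a sum of routable instances is routable.

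By remark 1, all capacities can be made equal without changing the graph. Together with binary search, this gives the equivalence with minimizing the largest load.

**Remark 2** We use two known theorems about instances in which every node is even. On a ring, such an instance is routable if every interval of nodes has nonnegative surplus [16]. On four nodes, it is routable if every set has nonnegative surplus [19].

**Definition 1** Let $H\subseteq V$ be a set of *hubs*, and let $V\setminus H$ be partitioned into *pieces*. Each piece $C$ has two distinct hubs $u,v$, its *poles*, and every link leaving $C$ ends at a pole. The piece is a *chain* if $C=\{a_1,\dots,a_\ell\}$ and the links meeting it lie on the path $u,a_1,\dots,a_\ell,v$. Any other piece with two nodes is a *pair*.

A unit is *internal* if both its ends lie in the same piece. An *assignment* sends each end of every other unit to a hub: an end in a piece goes to one of its poles, and an end at a hub stays there. For $a\in C$, let $D_a$ be the number of ends of non-internal units at $a$, and let $x_a$ of them be sent to $u$.

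For an integer $s$, let $I_C(x,s)$ be the following instance on $C\cup\{u,v\}$. It has the links meeting $C$ and the internal units of $C$. For each $a\in C$ it has $x_a$ units between $a$ and $u$, and $D_a-x_a$ units between $a$ and $v$. Finally, $w(uv)=-s$. Thus the piece supplies $s$ connections between its poles, or borrows $-s$ if $s<0$.

Given integers $s_C$, the *hub instance* on $H$ is defined by

$$w_H(uv)=c_{uv}+\sum_{C\text{ with poles }u,v}s_C-n_{uv}. \tag{1}$$

Here $c_{uv}$ is the capacity of the link $uv$, and $n_{uv}$ counts the units whose ends are assigned to $u$ and $v$.

**Proposition 1** An instance is routable if and only if, for some assignment and some integers $s_C$, the hub instance and all $I_C(x,s_C)$ are routable.

**Proof.** In the sum of these instances the terms $s_C$ cancel. What remains is the original instance, with each non-internal unit cut into at most three consecutive units. This proves sufficiency.

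Conversely, take a routing by simple paths and cut them at the hubs. Assign each end to the first hub on its path. Let $\theta_C$ count the segments that join the poles through $C$. Let $o_C$ count the internal units of $C$ whose paths visit both poles. For each of these units, treat the part between the poles as one unit of capacity in $I_C$ and as one unit of requirement in the hub instance. With $s_C=\theta_C-o_C$, the segments route all the instances. □

For $S\subseteq C$, the surplus of $S\cup\{u\}$ in $I_C(x,s)$ is $g_S(x)-s$, where

$$g_S(x)=\beta_S+\sum_{a\in S}x_a-\sum_{a\in C\setminus S}x_a$$

and $\beta_S$ is an integer constant. The surplus of $S$ itself is the same as in the original instance. Put $f_C(x)=\min_S g_S(x)$. For a chain, $S$ ranges over the prefixes $\{a_1,\dots,a_j\}$, $0\le j\le\ell$, and we write $g_j,\beta_j$. For a pair $\{a,b\}$ it ranges over all four subsets, and

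$$g_{\{a\}}+g_{\{b\}}=g_\emptyset+g_C+2w(ab). \tag{2}$$

**Definition 2** A chain is *normal* if all its intervals have nonnegative surplus, and either all these surpluses are positive or all its nodes are even. A pair $\{a,b\}$ is *normal* if its subsets have nonnegative surplus, $w(ab)\ge1$, and $\{a,b\}$ has positive surplus whenever $a$ and $b$ are both odd.

**Proposition 2** i) In polynomial time we can either detect that the instance is not routable, or make any given chains and pairs normal without affecting routability. A pair may be split into two one-node chains, and no chain gains odd nodes.

ii) If $C$ is normal, then $I_C(x,s)$ is routable if and only if $s\le f_C(x)$.

**Proof.** i) In any routing, the total unused capacity at a node has the parity of that node.

Suppose that a pair $\{a,b\}$ has surplus zero and both nodes are odd. The links leaving it are saturated, so $ab$ has odd unused capacity. We may lower $w(ab)$ by one, which makes both nodes even. After this step, in any pair with $w(ab)\le0$, cancel the capacity of $ab$ by remark 1 and split the pair.

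Suppose that an interval of a chain has surplus zero. Its boundary links are saturated, which determines the parity of the unused capacity on every link of the chain. Lower the capacity by one wherever this parity is odd. All nodes of the chain become even.

If a capacity, or one of the surpluses in definition 2, is now negative, the instance is not routable.

ii) Necessity is clear. Let $s\le f_C(x)$. We make all nodes even by lowering $w$ while keeping the surpluses nonnegative, and then apply remark 2.

Let $C$ be a chain, so that $I_C$ lives on a ring. If all nodes of $C$ are even, the numbers $g_j(x)-s$ have the same parity, and we raise $s$ by one if they are odd. Otherwise, lower $w$ by one on the chain link leaving the $j$-th prefix whenever $g_j(x)-s$ is odd. All nodes become even. An interval inside $C$ had positive surplus, loses at most two, and now has even surplus. So its surplus is still nonnegative.

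Let $C$ be a pair. If exactly two of the four nodes are odd, add a unit of requirement between them. This affects only sets of odd surplus. If all four are odd, then $\{a,b\}$ has positive even surplus. By (2), so does one of $\{u,a\}$ and $\{u,b\}$, say $\{u,b\}$. Add units of requirement $ua$ and $bv$. □

**Proposition 3** For a normal piece, $f_C(x)$ is the maximum of an affine function of $x$ and of bounded nonnegative integer variables, subject to one equation for each $a\in C$. The function has integer coefficients, of absolute value at most 2 apart from the constant term. The equation of $a$ contains $x_a$ with coefficient 1 and no other coordinate of $x$.

Each new variable occurs in at most two equations, with coefficients $\pm1$. The only exception is one binary variable in each chain with more than two odd nodes.

**Proof.** For a chain, put $p_j=\beta_j\bmod 2$. Then $p_j\ne p_{j-1}$ exactly when $a_j$ is odd. Since $g_j(x)\equiv\beta_j+\sum_a x_a \pmod 2$, we have $s\le f_C(x)$ if and only if

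$$g_j(x)-s=2\sigma_j+p_j+(1-2p_j)\varepsilon,\qquad 0\le j\le\ell,$$

for some integers $\sigma_j\ge0$ and some $\varepsilon\in\{0,1\}$. The equation for $j=0$ expresses $s$ as the required affine function. The differences of consecutive equations are

$$x_{a_j}-\sigma_j+\sigma_{j-1}+(p_j-p_{j-1})\varepsilon=\lfloor\beta_{j-1}/2\rfloor-\lfloor\beta_j/2\rfloor. \tag{3}$$

Thus $\varepsilon$ occurs once for each odd node.

For a pair, put $m=w(ab)$, $\kappa=(\beta_\emptyset+\beta_C)/2$, and

$$p=x_a+(\beta_{\{a\}}-\beta_\emptyset)/2,\qquad q=x_b+(\beta_C-\beta_{\{a\}})/2 .$$

By (2), the four functions $g_S$ are $\kappa\pm(p+q)$, $\kappa+p-q$ and $\kappa+2m-p+q$. Hence

$$f_C(x)=\kappa-\min_{0\le\mu\le m}\varphi(\mu),\qquad \varphi(\mu)=|p-\mu|+|q+\mu|=\max\{|p+q|,\ |p-q-2\mu|\}.$$

The function $\varphi$ is constant between $p$ and $-q$, and has slope $\pm2$ elsewhere. Whether $p$ and $q$ are integers does not depend on $x$. If one of them is, the minimum is attained at an integer $\mu$.

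Otherwise both lie in $\mathbb Z+\frac12$. The minimum is then attained at one of $\frac12,\dots,m-\frac12$, or it equals $\varphi(-\frac12)+1$ or $\varphi(m+\frac12)+1$. The last two values are never below the minimum. So we substitute $\mu=\mu_0+\frac12+\eta_1-\eta_2$, with integers $0\le\mu_0\le m-1$ and $\eta_1,\eta_2\in\{0,1\}$, and minimize $\varphi(\mu)+\eta_1+\eta_2$.

Each of the two absolute values needs one equation. For an integer $y$, the value $|y|$ is the minimum of $y^++y^-$ subject to $y=y^+-y^-$. For $y\in\mathbb Z+\frac12$, it is the minimum of $y^++y^-+\frac12$ subject to $y=y^+-y^-+\eta-\frac12$, with $\eta\in\{0,1\}$.

In all cases the optimal values of the variables are at most a constant times the sum of the input numbers, which gives the bounds. □

**Definition 3** A *choice program* has groups of identical items, with the group sizes written in binary. An item of group $i$ chooses two bits $(\alpha,\alpha')$ from a set $O_i\subseteq\{0,1\}^2$. For each group, each of the two bits is either free or belongs to one *local row*. A local row prescribes the sum, over all items, of the bits belonging to it. In addition, $d$ *global rows* prescribe the sum, over all items, of given vectors $W_i(\alpha,\alpha')\in\{-3,\dots,3\}^d$.

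**Proposition 4** For fixed $d$, feasibility of a choice program reduces in deterministic polynomial time to exact matching.

**Proof.** See Appendix. □

**Theorem 1** Fix $h$. Consider instances given with at most $h$ hubs, in which every piece is a chain or a pair, and at most $h$ chains have more than two odd nodes. For these instances IRP reduces in deterministic polynomial time to exact matching, and belongs to RP.

**Proof.** Normalize the pieces. Enumerate the at most $2^h$ values of the exceptional variables in proposition 3. For each value we build a choice program.

Every non-internal commodity is a group whose items are its units. The two bits record whether the two ends go to the pole $u$ of their respective pieces. The bit of an end at a hub is free. Thus $x_a$ is a sum of bits, and the equations of proposition 3 serve as local rows.

A variable with range $\{0,\dots,U\}$ and at most two local coefficients $\pm1$ is a group of $U$ items with two complementary choices. We complement the bit for a coefficient $-1$, and use a free bit for a missing coefficient.

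By remark 1, the hub instance is routable if and only if there are nonnegative integers $y_Q,z_{uv}$ with

$$w_H(uv)=z_{uv}+\sum_{Q\ni uv}y_Q-\sum_{Q\text{ with ends }u,v}y_Q\qquad\text{for all distinct }u,v\in H,$$

where $Q$ ranges over the paths of the complete graph on $H$. Substitute (1), and replace each $s_C$ by its affine function from proposition 3. This gives at most $\binom h2$ global rows. The new variables can be bounded by a number of polynomial bit length.

By propositions 1–3, the instance is routable if and only if one of the programs is feasible. Apply proposition 4 and [13]. □

The theorem puts no limit on the number or the lengths of the chains. In particular it covers all instances with only even nodes on 2-connected networks with a bounded number of nodes of degree above two.

## 3. A Classification of Minor-Closed Classes

Call a 2-connected simple graph *reduced* if it is a cycle, or if no link joins the two ends of a longer path whose inner nodes all have degree two.

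**Proposition 5** An instance on a 2-connected graph can be transformed in polynomial time into an equivalent instance on a reduced subgraph, or found not to be routable.

**Proof.** Suppose that the graph is not reduced. Then some chain $C$ has poles joined by a link $uv$, of capacity $c_0$ say. Take $V\setminus C$ as the hubs and normalize $C$. Delete $uv$, and add $c_0$ to the capacity of every link of the chain.

The chain stays normal, and $f_C$ increases by $c_0$. So $c_{uv}+f_C(x)$ is unchanged, and the instances are equivalent by propositions 1 and 2. Since the graph was not a cycle, it has another path from $u$ to $v$ and stays 2-connected.

We repeat this at most $|E|$ times. Each step at most doubles the largest capacity, so the bit lengths stay polynomial. □

**Proposition 6** For every $t$ there is an $h$ with the following property. A reduced graph with none of $K_{3,t},S_t,Y_t,F_t,D_t$ as a minor has a set of at most $h$ hubs such that the components of the rest are chains and pairs, and at most $h$ of them have more than two nodes.

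**Proof.** See Appendix. □

We turn to hardness, for which the following standard observation is useful.

**Remark 3** Give the links positive lengths $\lambda_e$. Call an instance *tight* if $\sum_e\lambda_ec_e$ equals the sum, over all units, of the distance between their ends. Every routing of a tight instance uses only shortest paths and saturates every link.

**Proposition 7** IRP is strongly NP-complete on the minors of each of the three families $K_{3,t}$, $S_t$ and $Y_t$.

**Proof.** One integer flow per commodity certifies routability, so IRP is in NP.

*The family $K_{3,t}$.* This case is from [6]. Place the vertices of a cubic graph on the large side, with unit capacities and one unit commodity per edge. Routings correspond to 3-edge-colourings, whose existence is NP-complete [11].

*The family $S_t$.* Satisfiability is NP-complete when every clause has three literals and every literal occurs exactly twice [1]. We use three kinds of chains between two hubs $u,v$.

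- A *splitter* has nodes $a,b,c$ in this order from $u$, one end at each node, and capacity 2 on all four links.
- An *inverter* has one node with two ends, and capacities 1, 1.
- A *clause* has one node with three ends, and capacities 2, 2.

Each variable has two splitters, whose middle nodes are joined by a unit commodity. For each positive occurrence, a unit joins one of their two nodes $a$ to the clause. For each negative occurrence, one unit joins one of their two nodes $c$ to a new inverter, and another joins the inverter to the clause.

A chain with $d$ ends has total capacity at most $d+1$ at the poles, so no route traverses it. Hence both ends of each unit leave their chains at the same pole. The feasible exits of $(a,b,c)$ in a splitter are exactly

$$(u,u,v),\quad(v,u,v),\quad(u,v,v),\quad(u,v,u).$$

Call a variable true if its middle unit goes through $u$. Then $a$ may exit at $v$ only for a true variable, and $c$ may exit at $u$ only for a false one. An inverter sends its two ends to different poles, and a clause sends some end to $v$. So a routing gives a satisfying assignment.

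Conversely, choose one true literal in each clause. Send its clause end to $v$ and the other two to $u$. This extends to a routing.

*The family $Y_t$.* We reduce from three-dimensional matching, as Garg, Vazirani and Yannakakis [9] do for maximum flows in trees. Let there be $m$ triples on three sets $X_1,X_2,X_3$ of size $q$, and let element $e$ lie in $n_e\ge1$ triples.

For each triple $(e_1,e_2,e_3)$ take nodes $a,b,b'$ as in $Y_t$. The links $ub,ba,av$ have capacity 2, the links $ub',b'a$ have capacity 1, and all five have length 1. Add the unit commodities $be_1$, $b'e_2$, $ae_3$ and $bb'$.

Each element $e$ is a node joined to both hubs. One link has length 2 and capacity 1, and the other has length 1 and capacity $n_e-1$. The former goes to $u$ if $e\in X_1\cup X_2$, and to $v$ if $e\in X_3$. Finally add $q$ units between $u$ and $v$. Both sides in remark 3 equal $11m+3q$, so the instance is tight.

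Consider one triple in a routing. The two links at $b$ have equal loads, so the two units ending at $b$ leave it in opposite directions. The same holds at $b'$. Since $bb'$ goes through $u$ or through $a$, the units $be_1$ and $b'e_2$ use the same hub. Let $\xi=1$ if this hub is $u$, and $\xi=0$ otherwise. Define $\eta$ in the same way for $ae_3$, and let $\theta$ count the $uv$ units passing through $a$. Saturation at $u$ and at $v$ gives

$$2+\the\theta+\eta=3,\qquad \theta+(1-\eta)+2(1-\xi)=2 .$$

Hence $\theta=\xi=1-\eta$. The element capacities now say that the triples with $\xi=1$ cover each element once.

Conversely, a perfect three-dimensional matching determines these values. Sending the one unit counted by $\theta+\eta$ through $b$ gives a routing. □

Every chain in the second reduction has at most three odd nodes, and there are only two hubs. So the threshold of two odd nodes in theorem 1 is sharp unless RP = NP.

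**Proposition 8** IRP is strongly NP-complete on the minors of the graphs $F_t$ with 30 added links, and on the minors of the graphs $D_t$ with 40 added links.

**Proof.** See Appendix. □

**Theorem 2** Let $\mathcal G$ be a minor-closed class of graphs.

i) Suppose that for some $t$ the class contains none of $K_{3,t},S_t,Y_t,F_t,D_t$. Then for every fixed $k$, IRP on $\mathcal G^{+k}$ reduces in deterministic polynomial time to exact matching, and belongs to RP.

ii) Otherwise IRP is strongly NP-complete on $\mathcal G^{+40}$. It is strongly NP-complete on $\mathcal G$ itself if $\mathcal G$ contains all $K_{3,t}$, all $S_t$, or all $Y_t$.

**Proof.** i) We first show that the graphs of $\mathcal G^{+k}$ exclude the five minors with some parameter $t'$ depending on $t$ and $k$. Take a model of one of these minors, and delete the added links.

This damages at most $2k$ of its $t'$ repeated parts. It also cuts each central branch set into at most $k+1$ connected fragments. Here the central nodes are the three-node side of $K_{3,t'}$, the two hubs of $S_{t'}$ or $Y_{t'}$, and the apex of $F_{t'}$.

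If $t'$ is large, some $t$ undamaged parts attach to the fragments in the same way. For a fan we take them within one undamaged stretch of the path, and for a row of four-cycles we take them consecutive. They give the same obstruction with parameter $t$, with one exception: if $b$ and $b'$ in $Y_{t'}$ attach to different fragments, they give $K_{3,t}$. Either outcome contradicts the hypothesis.

An instance splits into independent instances on its blocks, by cutting each commodity at the cut nodes that separate its ends. Blocks consisting of one link are trivial. Reduce each other block by proposition 5, and find the hubs of proposition 6 by trying all sets of at most $h$ nodes. Theorem 1 then applies.

ii) Each family is increasing in the minor order, so $\mathcal G$ contains a whole family. Apply propositions 7 and 8. □

In particular, for minor-closed classes that omit some $F_t$ and some $D_t$, the dichotomy holds with no added links.

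**Theorem 3** There is a class satisfying the hypothesis of theorem 2 i) on which IRP, with no added links, is polynomially equivalent to exact matching.

**Proof.** Take a graph without isolated vertices, with $R$ red edges and target $0\le\rho\le R$. Subdivide each red edge twice.

Use four hubs $u,v,u',v'$. Join each old vertex $a$ to $u$ with capacity 1, and to $v$ with capacity $\deg(a)-1$. Join each new vertex to $u'$ and to $v'$ with capacity 1. Give the link $uu'$ capacity $2\rho$, and the link $vv'$ capacity $2(R-\rho)$. Each edge of the subdivided graph is a unit commodity.

The links at a non-hub node are filled by its own units. So each unit uses only the hubs $u,u'$ or only the hubs $v,v'$, and the units of the first kind form a perfect matching. The capacities of $uu'$ and $vv'$ are respected exactly when the corresponding perfect matching of the original graph has $\rho$ red edges.

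These networks and their minors have at most four nodes of degree above two, and a vertex cover of size at most four. Hence they exclude all five obstructions for large $t$. The reverse reduction is theorem 2 i). □

## 4. Concluding Remarks

Unless RP = NP, theorem 2 characterizes the minor-closed classes on which IRP is in RP for every fixed number of added links. On these classes it is decided as follows.

**Algorithm B:**

*Step 1:* Split the instance into blocks.

*Step 2:* In each block, absorb links into parallel chains until the block is reduced.

*Step 3:* Find the hubs and normalize the pieces.

*Step 4:* For each choice of the exceptional parity variables, solve the LP relaxation of the choice program. Fix all but polynomially many items, and solve the remaining exact matching problem. Accept if every block has a successful choice.

The degree of the polynomial depends on $t$ and $k$, and we have not tried to make it small. Some dependence is to be expected, since the setting of theorem 1 is W[1]-hard in the number of hubs even with unit capacities [8].

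The added links in proposition 8 are essential, because fans and rows of four-cycles are outerplanar, and step 2 turns every 2-connected outerplanar graph into a ring. The number 40 is probably far from the smallest possible. We have not classified the classes containing all $F_t$ or all $D_t$ when no link may be added.

## References

[1] P. Berman, M. Karpinski, and A.D. Scott: Approximation hardness of short symmetric instances of MAX-3SAT. ECCC Report TR03-049 (2003).

[2] H.L. Bodlaender, I. Mannens, J.J. Oostveen, S. Pandey, and E.J. van Leeuwen: The parameterised complexity of integer multicommodity flow. arXiv:2310.05784 (2023).

[3] C.J. Colbourn: The complexity of completing partial Latin squares. *Discrete Applied Mathematics*, **8** (1984), 25–30.

[4] W. Cook, A.M.H. Gerards, A. Schrijver, and É. Tardos: Sensitivity theorems in integer linear programming. *Mathematical Programming*, **34** (1986), 251–264.

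[5] G.A. Dirac: Some theorems on abstract graphs. *Proceedings of the London Mathematical Society* (3), **2** (1952), 69–81.

[6] K. Fleszar, M. Mnich, and J. Spoerhase: New algorithms for maximum disjoint paths based on tree-likeness. *Mathematical Programming*, **171** (2018), 433–461.

[7] A. Frank: Edge-disjoint paths in planar graphs. *Journal of Combinatorial Theory B*, **39** (1985), 164–178.

[8] R. Ganian and S. Ordyniak: The power of cut-based parameters for computing edge-disjoint paths. *Algorithmica*, **83** (2021), 726–752.

[9] N. Garg, V.V. Vazirani, and M. Yannakakis: Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, **18** (1997), 3–20.

[10] D. Goel: Deterministic exact matching in subexponential time. arXiv:2612.04427 (2026).

[11] I. Holyer: The NP-completeness of edge-coloring. *SIAM Journal on Computing*, **10** (1981), 718–720.

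[12] A. Lassota and K. Ligthart: Parameterized algorithms for matching integer programs with additional rows and columns. arXiv:2503.05548 (2025).

[13] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani: Matching is as easy as matrix inversion. *Combinatorica*, **7** (1987), 105–113.

[14] Y.S. Myung: An efficient algorithm for the ring loading problem with integer demand splitting. *SIAM Journal on Discrete Mathematics*, **14** (2001), 291–298.

[15] T. Nishizeki, J. Vygen, and X. Zhou: The edge-disjoint paths problem is NP-complete for series-parallel graphs. *Discrete Applied Mathematics*, **115** (2001), 177–186.

[16] H. Okamura and P.D. Seymour: Multicommodity flows in planar graphs. *Journal of Combinatorial Theory B*, **31** (1981), 75–81.

[17] C.H. Papadimitriou and M. Yannakakis: The complexity of restricted spanning tree problems. *Journal of the ACM*, **29** (1982), 285–309.

[18] K. Park, K. Lee, and S. Park: An LP-based approach to the ring loading problem with integer demand splitting. *Journal of the Operations Research Society of Japan*, **52** (2009), 35–45.

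[19] P.D. Seymour: Four-terminus flows. *Networks*, **10** (1980), 79–86.

[20] R. Vachani, A. Shulman, P. Kubat, and J. Ward: Multicommodity flows in ring networks. *INFORMS Journal on Computing*, **8** (1996), 235–242.

[21] B.F. Wang: Linear time algorithms for the ring loading problem with demand splitting. *Journal of Algorithms*, **54** (2005), 45–57.

## Appendix

**Proof of Proposition 4.** We may allow all four choices in every group, by adding a global row that counts forbidden choices and has sum zero. Let $y_{i,o}$ be the number of items of group $i$ that make choice $o$. The program is a system of linear equations in nonnegative integers $y_{i,o}$. Compute a solution $\bar y$ of its LP relaxation; if there is none, the answer is negative.

*Proximity.* Let $y$ be an integer solution. Write $y-\bar y=M\mu$ with $\mu\ge0$, where each column of $M$ moves one item between two choices of its group and agrees in sign with $y-\bar y$. At most $n$ columns are needed, where $n$ is four times the number of groups.

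We have $A\mu=0$ and $B\mu=0$, where $A$ and $B$ record the effect of the moves on the local and global rows. The columns of $A$ have $\ell_1$-norm at most 2. Hence the cone $\{\mu\ge0:A\mu=0\}$ is generated by vectors with entries in $\{0,1,2\}$; see [12, Theorem 13]. Let $R$ be the matrix of these generators.

The entries of $BR$ are $O(n)$. By Cramer's rule, the cone $\{\nu\ge0:BR\nu=0\}$ is generated by integer vectors with $O(d)$ nonzero entries, each at most $n^{O(d)}$. By Carathéodory's theorem we can therefore write $\mu=\sum_{j\le n}\lambda_j\mu_j$, where $\lambda_j\ge0$ and each $\mu_j$ is a nonnegative integer vector with entries $n^{O(d)}$ and $A\mu_j=B\mu_j=0$.

The vector $y-\sum_j\lfloor\lambda_j\rfloor M\mu_j$ is integral, satisfies the equations, and lies coordinatewise between $y$ and $\bar y$. So it is a solution, and each of its coordinates differs from that of $\bar y$ by at most an explicit $\Delta=n^{O(d)}$.

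We may thus fix $\max\{0,\lceil\bar y_{i,o}-\Delta\rceil\}$ items to each choice. At most $4\Delta$ items remain in each group. The remaining right-hand sides are polynomially bounded, and the local ones are nonnegative, or else the program is infeasible.

*The graph.* For each remaining item take a triangle $p,p',z$, where $p,p'$ represent its bits. For a local row with prescribed sum $\rho$ take $\rho$ vertices, adjacent to all vertices representing bits of that row. We seek a matching that covers all vertices except possibly the vertices $z$ and those of free bits.

Read a bit as 1 when its vertex is not covered by a triangle edge. The edges $pp'$, $p'z$ and $pz$ then represent $(0,0)$, $(1,0)$ and $(0,1)$, and using none of them represents $(1,1)$. Such matchings represent exactly the choices that satisfy the local rows.

Give the edge representing $o$ the weight vector $W_i(o)-W_i(1,1)$, and give all other edges weight zero. The global rows prescribe the total weight. To make the matching perfect, add a second copy of the graph with zero weights, and join each optional vertex to its copy.

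Encode the weight vectors as integers in a sufficiently large polynomial base. Add a constant to all weights to make them positive, and adjust the target. Finally, replace an edge of weight $\omega$ by a path of $2\omega-1$ edges, coloured alternately and starting with red. The result is an equivalent exact matching instance of polynomial size. □

**Proof of Proposition 6.** Assume $t\ge3$. Here "bounded" means bounded in terms of $t$. A cycle needs only two hubs, so let $G$ not be a cycle. Call a node of degree above two a *branch node*. Shorten each maximal path of degree-two nodes to at most three such nodes. The resulting minor $G'$ is again reduced.

*A longest cycle $Z$ of $G'$ has bounded length.* A *bridge* is a chord of $Z$, or a component of $G'-V(Z)$ together with its links to $Z$. Each bridge has at least two attachments on $Z$. For a subpath $A$ not containing all nodes of $Z$, call a node of $A$ *outward* if it is an attachment of a bridge that also attaches outside $A$.

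There are fewer than $t$ outward nodes. Otherwise, contracting $Z-A$ together with the interiors of these bridges would give an $F_t$ minor.

Suppose that $Z$ has at least $t(2t^2+t)$ branch nodes. Split it into $t$ disjoint subpaths, each with at least $2t^2+t$ branch nodes. Fix one of them, $A$, and call a bridge *local* if all its attachments lie in $A$. We claim that two nodes of $A$ are joined by two internally disjoint paths, each with an inner node, that use only local bridges and the part of $A$ between these nodes.

If a local bridge is not a chord, take two of its attachments. They are not consecutive, since $Z$ is longest, so the claim holds. It also holds if two local chords cross.

Otherwise the local bridges are noncrossing chords. Consider a local chord that is minimal under nesting. Since $G'$ is reduced, some branch node lies strictly between its ends, and that node must be outward. Thus every local chord passes over an outward node.

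The chords passing over one node have fewer than $t$ distinct ends on each side, by the bound on outward nodes applied to the two sides. Hence $A$ has fewer than $t+2t^2$ branch nodes, a contradiction. This proves the claim.

The $t$ resulting cycles, joined along $Z$, give a $D_t$ minor. So $Z$ has fewer than $t(2t^2+t)$ branch nodes, and its length is bounded. A 2-connected graph with a path of length $\ell$ has a cycle of length at least $\sqrt\ell$ [5]. Therefore the paths of $G'$ have bounded length.

*Sets with two neighbours.* Let $C$ be a connected set of at least three nodes whose only neighbours are $u,v$. We claim that it contains the interior of a $u$–$v$ path with at least three inner nodes, or one of the triples of $Y_t$, possibly with $u,v$ exchanged.

The graph induced on $C\cup\{u,v\}$, together with the link $uv$, is 2-connected. So every link inside $C$ lies on a $u$–$v$ path through $C$. If no such path has three or more inner nodes, each link inside $C$ is the middle link of one. Take a path $b,a,b'$ in $C$ and choose such a path for each of its two links. If $a$ is next to the same pole in both, we obtain the triple of $Y_t$. Otherwise $b,a,b'$ is the interior of a $u$–$v$ path. This proves the claim.

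*The hubs.* Take a depth-first search tree of $G'$, which has bounded depth. Let $H$ consist of the nodes whose subtrees have at least three nodes. The root has one child. For any other node, the subtree of each child has at least two neighbours, all among the boundedly many ancestors of that child.

Fix such a set of neighbours. If it has at least three nodes, it occurs for fewer than $t$ children, since $K_{3,t}$ is excluded. If it has two nodes, it occurs for fewer than $3t$ children in $H$, since $S_t$ and $Y_t$ are excluded. So every node has boundedly many children in $H$, and $H$ is bounded.

Every component of $G'-H$ has at most two nodes and at least two neighbours. Boundedly many have three or more neighbours, again because $K_{3,t}$ is excluded. Add these components to $H$.

The three retained nodes of a shortened path cannot all lie outside $H$, so there are boundedly many shortened paths. Add to $H$ the components that meet their retained nodes. Now $G$ is recovered by subdividing boundedly many links between hubs, which creates boundedly many chains. All other pieces have at most two nodes. □

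**Proof of Proposition 8.** Given $T\subseteq\{1,\dots,n\}^3$, it is NP-complete to decide whether some $L\subseteq T$ meets every axis-parallel line exactly once. Indeed, this includes the completion of partial Latin squares [3]. Assume $n\ge2$ and $|T|\ge n^2$. Put

$$P(\tau)=3(\tau_1+2n\tau_2+4n^2\tau_3),\qquad \Lambda=P(n,n,n)+2 .$$

We construct a *spine* and several paths called *tracks*. Each runs from a left end at position $-\Lambda$ to a right end at position $\Lambda$. Unless stated otherwise, the length of a link is the difference between the positions of its ends.

*The spine.* Its left and right ends are $z_1,z_2$. It contains one *switch* for each $\tau\in T$. A switch has three or four *ports*, each of which is an end of a unit commodity. Each port has an on-exit and an off-exit.

- For fans, the switch is a node at $P(\tau)$, joined to an apex $z_3$ by a link of length $\Lambda$ and capacity 1. It has three ports. Port $i$ has on-exit $z_i$ and off-exit $z_{i+1}$, with indices modulo 3. The links along the spine have capacity $|T|$.
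- For four-cycles, the switch is a cycle $a,b,a',b'$, with $a$ at $P(\tau)-1$, with $b,b'$ at $P(\tau)$, and with $a'$ at $P(\tau)+1$. There is a unit commodity $bb'$, and one port at each corner. The ports at $b,b'$ have on-exit $z_1$ and off-exit $z_2$. For $a,a'$ these are exchanged. The links $ab'$ and $b'a'$ have capacity 1, and all other spine links have capacity $2|T|$.

For port $i$, the distance to its on-exit minus the distance to its off-exit has the form $\gamma_iP(\tau)+\delta_i$. Here $\gamma_i\in\{2,-1,-2\}$ and $|\delta_i|\le2$ do not depend on $\tau$.

*The tracks.* For each port index $i$ take four tracks, numbered $0,1,2,3$. Let $e$ be the unit vector in direction $\min\{i,3\}$. On track $j$ place nodes $(j,\tau)$ at positions

$$(-1)^{j+1}(\gamma_iP(\tau)+\delta_i)/2 .$$

For $j=0$ use all $\tau\in\{1,\dots,n\}^3$. For $j>0$ use those $\tau$ for which $\tau+e$ is also in the cube. Add unit commodities between consecutive members of each sequence

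$$(0,\tau),\ (1,\tau),\ (2,\tau),\ (3,\tau),\ (0,\tau+e). \tag{4}$$

For $\tau\in T$, the unit of port $i$ has its other end at $(0,\tau)$.

The capacity of a track link is the number of nodes $(j,\tau)$ to its right, plus the sum of $d-1$ over the nodes $(j,\tau)$ to its left, where $d$ is the number of units ending at the node. This is its load when every such node sends exactly one unit to the left.

*The connectors.* Join the on-exit of port $i$ to the left end of track 0, with capacity $n^2$. Join its off-exit to the right end, with capacity $|T|-n^2$. For cyclically consecutive tracks, join the two left ends and join the two right ends, each with capacity $n^2(n-1)/2$.

These connectors have length $10\Lambda$, except between tracks 3 and 0. There the left one has length $10\Lambda-\omega$ and the right one $10\Lambda+\omega$, where $\omega=-\gamma_iP(e)/2$ is the sum of the positions of $(3,\tau)$ and $(0,\tau+e)$.

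There are ten connectors per port index, hence 30 or 40 in all. Without them the graph is a minor of a large $F_t$ or $D_t$, respectively. All capacities are polynomially bounded.

*Shortest paths.* A unit $bb'$ has two shortest paths, through $a$ and through $a'$. Every other unit joins two parts of the construction that have exactly two connectors between them. By the choice of positions, the direct routes through these two connectors have equal length, which is at most $15\Lambda$. A route with two or more connectors has length at least $18\Lambda$. So the direct routes are exactly the shortest paths. They move monotonically along tracks and the spine, and reach $z_3$ only by the link of their own switch.

*A solution $L$ gives a routing.* Use the on-exits for $\tau\in L$ and the off-exits otherwise. In a four-cycle, send $bb'$ through $a'$ if the switch is on and through $a$ if it is off. Send all traffic that crosses the four-cycle through $b$. This saturates the spine.

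For each line in direction $e$, the commodities (4) form a path. Remove the node $(0,\tau)$ with $\tau\in L$, and take the unique perfect matching of the rest. Route the matched commodities through the left connectors and the others through the right connectors. Every node sends one unit left, so the tracks are saturated.

Suppose that $\tau$ is the $s$-th cell of its line. The four kinds of commodities in (4) are then matched $s-1$, $n-s$, $s-1$ and $n-s$ times. Each value of $s$ occurs on $n$ lines, so the connectors are saturated too.

In particular the instance is tight whenever $L$ exists. The reduction tests tightness, and outputs a fixed unroutable instance if the test fails.

*A routing of a tight instance gives $L$.* By remark 3, all routes are shortest and all links are saturated. Comparing the loads on the two sides of a node $(j,\tau)$ shows that exactly one of its units goes left.

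On the path (4) of a line, the nodes of tracks 0 and 2 outnumber those of tracks 1 and 3 by one. Each commodity of the path joins the two classes, and goes left at both ends or at neither. Hence exactly one port unit on the line goes left, that is, uses its on-exit.

It remains to show that the ports of a switch are all on or all off. In a fan switch, saturation forces the three units to use three different exits. This leaves only those two possibilities.

In a four-cycle, the two units ending at $b$ leave it in opposite directions, and likewise at $b'$. So these two ports have the same state $\xi\in\{0,1\}$, where 1 means on. The loads on $ab$ and $ab'$ show that $2|T|-1$ units cross from $a$ to $a'$. Let $\eta,\eta'$ be the states of the ports at $a,a'$. The spine links just left and just right of the switch have loads

$$2|T|+2(\xi-\eta)\qquad\text{and}\qquad 2|T|+2(\eta'-\xi).$$

Both are saturated, so $\eta=\xi=\eta'$. Thus the switches that are on form the required set $L$. □
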